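\documentclass[12pt,draftcls,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Repeated Games With Intervention:\\
A Pigeonhole Proof of the Discount Factor Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When interference is strong, users share a resource efficiently by taking
turns, but selfish users wait for their turns only if they are patient enough.
Xiao, Park, and van der Schaar gave a closed-form bound on the discount factor
needed to sustain an efficient, strictly individually rational payoff in a
subgame perfect equilibrium. It applies to repeated games with intervention and
perfect monitoring in which the feasible payoffs form a time-sharing simplex and
a mutual minmax profile is a Nash equilibrium of the stage game. Their proof
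solves two nested optimization problems over self-generating sets. We prove the
same bound, and the correctness of their scheduling algorithm, under the same
assumptions, with no optimization and no appeal to any theorem on repeated
games. The square-root term in the bound says that certain thresholds, one per
user, add up to at most one. The shares owed to the users add up to one, so some
user always meets its threshold and can be given the next turn.
\end{abstract}

\section{Introduction}

In power control, flow control, and medium access control, simultaneous
transmissions can be so costly that only one user should be active at a time. A
schedule for selfish users must then deliver the intended payoffs and also deter
every user from acting out of turn. Xiao, Park, and van der Schaar \cite{XPS}
studied this problem in repeated games with an intervention device, which the
designer programs to help punish deviations. Their main theorem
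\cite[Theorem~1]{XPS} is an explicit upper bound on the discount factor needed
to sustain a target payoff. Its companion \cite[Theorem~2]{XPS} constructs the
schedule.

The proof in \cite{XPS} rests on the self-generating sets of Abreu, Pearce, and
Stacchetti \cite{APS}. It first finds the least discount factor at which a given
simplex of payoffs is self-generating. This is a max-min-max problem, solved by
perturbation arguments that sort its solutions into two types. It then minimizes
the answer over all the simplices that contain the target. A monotonicity
theorem is cited to reach larger discount factors. We know of no other proof of
this bound. Related thresholds for imperfect monitoring were later derived in
\cite{XS1,XS2,SXZ}, again through self-generating sets. Dasgupta and Ghosh
\cite{DG} obtain computable bounds for general games with perfect monitoring
from a geometric notion that they call self-accessibility.

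If incentives are ignored, scheduling is classical. When the shares owed to $N$
users add up to one, some user is owed at least $1/N$. That user can be given a
period of weight $1-\delta$ whenever the discount factor $\delta$ is at least
$1-1/N$. This argument is due to Sorin \cite{Sorin}; see also Fudenberg and
Maskin \cite{FM}, and \cite[Section~1.2]{BM} for a comparison of its variants.

In this paper, we show that Sorin's argument, with the right threshold for each
user, gives the whole bound of \cite{XPS}, incentives included. Two quantities
matter. The first is a user's \emph{floor}: its payoff from the best possible
deviation out of turn, followed by permanent punishment. The second is its
\emph{threshold}: its payoff from one legitimate turn, followed by its floor.
One term of the bound says that the target is at or above the floors. The other
says that the normalized thresholds add up to at most one. Hence some user is
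always owed at least its threshold, and serving that user leaves everyone at or
above the floor.

The floors, the payoff recursion, and the strategy are taken from \cite{XPS},
and punishment by permanent Nash reversion goes back to Friedman
\cite{Friedman}. Our contribution is the proof. Reading the bound as a sum of
thresholds removes both optimization problems, the self-generation theorem, and
the monotonicity theorem.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:results} states the
results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main}
contains the complete proof of both theorems. Appendix~\ref{app:converse}, which
that proof does not use, shows that nothing is lost by skipping the
optimization.

\section{Model of Repeated Games With Intervention}\label{sec:model}

\subsection{The Stage Game}

We use the model of \cite{XPS}. There are $N\geq2$ users and an intervention
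device. User $i$ picks a pure action $a_i\in A_i$, the device picks $a_0\in
A_0$, and user $i$ receives $u_i(a_0,\mathbf{a})$, where
$\mathbf{a}=(a_1,\ldots,a_N)$. The action $\underline{a}_0\in A_0$ stands for no
intervention. User $i$'s minmax payoff, written $\underline{v}_i^w$ in
\cite{XPS}, is
\begin{equation}\label{eq:minmax}
\underline{v}_i=\min_{a_0,\mathbf{a}_{-i}}\max_{a_i}
u_i(a_0,a_i,\mathbf{a}_{-i}).
\end{equation}
Inequalities between vectors are componentwise, and $\mathbf{e}_i$ is the $i$th
unit vector.

\subsection{The Repeated Game}

Play takes place in periods $t=0,1,2,\ldots$, and all past actions are public.
There is no public randomization. The users' strategies and the device's
intervention rule assign an action to each history. With a common discount
factor $\delta\in[0,1)$, user $i$'s payoff is
$(1-\delta)\sum_{t\geq0}\delta^t u_i(a_0^t,\mathbf{a}^t)$. The rule and the
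strategies form a subgame perfect equilibrium (SPE) if, after every history, no
user gains by switching to another strategy. The device is programmed, so it has
no incentive constraint.

\section{Analysis of The Protocol Design Problem}\label{sec:results}

\subsection{The Class of Games}

We keep the two assumptions of \cite[Section~IV-A]{XPS}.

\begin{assumption}\label{as:nash}
Some profile $(\hat{a}_0,\hat{\mathbf{a}})$ is both a mutual minmax profile and
a Nash equilibrium of the stage game. That is, for every $i$,
\[
u_i(\hat{a}_0,\hat{\mathbf{a}})
=\max_{a_i}u_i(\hat{a}_0,a_i,\hat{\mathbf{a}}_{-i})=\underline{v}_i .
\]
\end{assumption}

\begin{assumption}\label{as:simplex}
For every $i$, some profile $\check{\mathbf{a}}^i$ satisfies
$\mathbf{u}(\underline{a}_0,\check{\mathbf{a}}^i)=\bar{v}_i\mathbf{e}_i$, where
$\bar{v}_i>0$ is user $i$'s largest stage payoff. The convex hull of the stage
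payoff vectors is
$\mathrm{co}\{\mathbf{0},\bar{v}_1\mathbf{e}_1,\ldots,\bar{v}_N\mathbf{e}_N\}$.
\end{assumption}

We say that user $i$ is \emph{served} when
$(\underline{a}_0,\check{\mathbf{a}}^i)$ is played. The payoffs available from
acting out of turn are
\[
y_{ij}=\max_{a_j}u_j(\underline{a}_0,a_j,\check{\mathbf{a}}^i_{-j})
\quad(j\neq i),\qquad w_j=\max_{i\neq j}y_{ij}.
\]
By \eqref{eq:minmax} and Assumption~\ref{as:simplex}, we have
$0\leq\underline{v}_j\leq w_j$. A \emph{target payoff} is a vector
$\mathbf{v}^\star$ such that
\[
\sum_{j=1}^N v_j^\star/\bar{v}_j=1
\qquad\text{and}\qquad v_j^\star>\underline{v}_j\ \text{ for all } j.
\]

\begin{remark}
The targets in \cite{XPS} also meet minimum payoff guarantees
$v_j^\star\geq\gamma_j>\underline{v}_j$. Our definition covers them for every
choice of the guarantees.
\end{remark}

\subsection{The Bound on The Discount Factor}

Let $T=\sum_j w_j/\bar{v}_j$ and $S=\sum_j\underline{v}_j/\bar{v}_j$, and
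define\footnote{A ratio with $w_j=\underline{v}_j$ has a negative numerator and
is read as $-\infty$. The maximum is over all users, as in the last display of
\cite[Appendix~C]{XPS}.}
\[
\delta_1=\max_j\frac{w_j-v_j^\star}{w_j-\underline{v}_j},\qquad
\delta_2=\frac{2(N-1)}{(N-T)+\sqrt{(N-T)^2+4(T-S)(N-1)}}.
\]

\begin{theorem}[Xiao, Park, and van der Schaar]\label{thm:bound}
Suppose that Assumptions~\ref{as:nash} and~\ref{as:simplex} hold, and let
$\mathbf{v}^\star$ be a target payoff. Then
$\bar{\delta}(\mathbf{v}^\star)=\max\{\delta_1,\delta_2\}$ lies in $(0,1)$, and
$\mathbf{v}^\star$ is an SPE payoff for every
$\delta\in[\bar{\delta}(\mathbf{v}^\star),1)$. In particular, the minimum
discount factor that sustains $\mathbf{v}^\star$ is at most
$\bar{\delta}(\mathbf{v}^\star)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{The Equilibrium Strategy}

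User $j$'s floor and threshold are, respectively,
\[
\nu_j=(1-\delta)w_j+\delta\underline{v}_j,\qquad
\theta_j=(1-\delta)\bar{v}_j+\delta\nu_j .
\]
The algorithm of \cite[Table~I]{XPS} tracks the vector $\mathbf{v}(t)$ of
payoffs still owed, starting from $\mathbf{v}(0)=\mathbf{v}^\star$. In period
$t$, it serves any user $i_t$ for whom the updated vector respects the floors:
\begin{equation}\label{eq:update}
\mathbf{v}(t+1)
=\frac{\mathbf{v}(t)-(1-\delta)\bar{v}_{i_t}\mathbf{e}_{i_t}}{\delta}
\ \geq\ \boldsymbol{\nu}.
\end{equation}
In the associated \emph{trigger strategy}, the users and the device follow this
schedule as long as all past play agrees with it. After any other history, they
play $(\hat{a}_0,\hat{\mathbf{a}})$.

\begin{theorem}[Xiao, Park, and van der Schaar]\label{thm:strategy}
Under the hypotheses of Theorem~\ref{thm:bound}, let
$\delta\in[\bar{\delta}(\mathbf{v}^\star),1)$. Then some user satisfies
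\eqref{eq:update} in every period. However the choices among such users are
made, the trigger strategy is an SPE with payoff $\mathbf{v}^\star$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
If $\mathbf{v}(t)$ returns to $\mathbf{v}^\star$, the algorithm in \cite{XPS}
stops and its output is repeated forever. This is one admissible sequence of
choices, so Theorem~\ref{thm:strategy} includes it.
\end{remark}

\subsection{Optimality of The Floors}

The optimization in \cite{XPS} also shows that no other choice of floors gives a
better bound. This is not part of either theorem, but it too has a direct proof.
For $\boldsymbol{\mu}\geq\mathbf{0}$ with $\sum_j\mu_j/\bar{v}_j<1$, let
\[
\mathscr{Y}_\mu=\Big\{\mathbf{v}:\ \sum_j v_j/\bar{v}_j=1,\
\mathbf{v}\geq\boldsymbol{\mu}\Big\}.
\]

\begin{proposition}\label{prop:converse}
Under the hypotheses of Theorem~\ref{thm:bound}, let $\delta\in(0,1)$ and
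$\mathbf{v}^\star\in\mathscr{Y}_\mu$. Suppose that for every
$\mathbf{v}\in\mathscr{Y}_\mu$, some user $i$ satisfies
\begin{equation}\label{eq:selfgen}
\frac{\mathbf{v}-(1-\delta)\bar{v}_i\mathbf{e}_i}{\delta}\in\mathscr{Y}_\mu
\quad\text{and}\quad
v_j\geq(1-\delta)y_{ij}+\delta\underline{v}_j\ \text{ for all } j\neq i .
\end{equation}
Then $\delta\geq\bar{\delta}(\mathbf{v}^\star)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

\begin{remark}
The proposition concerns only the sets $\mathscr{Y}_\mu$. It does not say that
$\bar{\delta}(\mathbf{v}^\star)$ is the exact minimum discount factor for an
individual target.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under the assumptions of \cite{XPS}, the discount factor bound expresses two
conditions: the target is at or above the floors, and the normalized thresholds
add up to at most one. The first lets the schedule start, and the second lets it
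continue, by the pigeonhole principle. Since no user is ever owed less than a
deviation would bring, the schedule is deviation-proof.

\appendices

\section{Proof of Theorems~\ref{thm:bound} and~\ref{thm:strategy}}
\label{app:main}

We rewrite the bound, build the schedule, and check deviations. Dividing user
$j$'s payoffs by $\bar{v}_j$ does not affect the equilibria, the bound, or the
algorithm's choices, so we take $\bar{v}_j=1$ for all $j$. Note that
$\nu_j\geq\underline{v}_j\geq0$.

\subsection{Rewriting The Bound}

We claim that $0<\bar{\delta}(\mathbf{v}^\star)<1$ and that, for
$\delta\in(0,1)$,
\begin{equation}\label{eq:meaning}
\delta\geq\delta_1\iff\mathbf{v}^\star\geq\boldsymbol{\nu},
\qquad\qquad
\delta\geq\delta_2\iff\sum_j\theta_j\leq1 .
\end{equation}
Both sides of the first equivalence say that
$\delta(w_j-\underline{v}_j)\geq w_j-v_j^\star$ for all $j$. Also $\delta_1<1$,
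because $v_j^\star>\underline{v}_j$. For the second, put
$p(r)=(N-1)r^2-(N-T)r-(T-S)$, so that
\[
\sum_j\theta_j-1=(1-\delta)N+\delta(1-\delta)T+\delta^2S-1
=\delta^2\,p(1/\delta).
\]
Since $p(1)=S-1<0$, the convex quadratic $p$ has one root on each side of $1$.
By the quadratic formula, the larger root is $1/\delta_2$. Hence $0<\delta_2<1$,
and $p(1/\delta)\leq0$ exactly when $\delta\geq\delta_2$.

\subsection{Building The Schedule}

Fix $\delta\in[\bar{\delta}(\mathbf{v}^\star),1)$. Suppose that
$\mathbf{v}(t)\geq\boldsymbol{\nu}$ and $\sum_j v_j(t)=1$, as is true for $t=0$
by \eqref{eq:meaning}. Serving user $i$ keeps the sum equal to $1$. It divides
every other coordinate by $\delta$, which cannot lower it. It leaves the $i$th
coordinate at least $\nu_i$ exactly when
$v_i(t)\geq1-\delta+\delta\nu_i=\theta_i$. So the users who satisfy
\eqref{eq:update} are those with $v_i(t)\geq\theta_i$, and there is such a user
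because
\[
\sum_j v_j(t)=1\geq\sum_j\theta_j .
\]
By induction, the schedule continues forever, with $\mathbf{v}(t)\in[0,1]^N$.
Iterating $\mathbf{v}(t)=(1-\delta)\mathbf{e}_{i_t}+\delta\mathbf{v}(t+1)$
therefore gives
$\mathbf{v}(t)=(1-\delta)\sum_{s\geq t}\delta^{s-t}\mathbf{e}_{i_s}$. Thus the
schedule pays $\mathbf{v}(t)$ from period $t$ on, and it pays $\mathbf{v}^\star$
overall.

\subsection{Checking Deviations}

After a history that has left the schedule, the Nash equilibrium
$(\hat{a}_0,\hat{\mathbf{a}})$ is prescribed forever, whatever happens next.
User $j$ gets $\underline{v}_j$ by complying and cannot get more.

After a history on the schedule, consider any strategy of user $j$ that changes
the play, and let $t$ be the first period in which it does so. Earlier payoffs
are unchanged. From period $t$ on, the user gets at most
\begin{align*}
(1-\delta)w_j+\delta\underline{v}_j&=\nu_j\leq v_j(t)
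&&\text{if } j\neq i_t,\\
(1-\delta)+\delta\underline{v}_j&\leq\theta_j\leq v_j(t)
&&\text{if } j=i_t.
\end{align*}
Complying pays $v_j(t)$, so the deviation is not profitable. The trigger
strategy is therefore an SPE with payoff $\mathbf{v}^\star$, and both theorems
are proved. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

Take $\bar{v}_j=1$ as before, and put $\eta_j=1-\delta+\delta\mu_j$. Then
$\eta_j>\mu_j$, since $\mu_j<1$. User $i$ can satisfy \eqref{eq:selfgen} only if
$v_i\geq\eta_i$.

Fix $i$, and consider the point of $\mathscr{Y}_\mu$ with $v_j=\mu_j$ for all
$j\neq i$. Only user $i$ can satisfy \eqref{eq:selfgen} there, so
$\mu_j\geq(1-\delta)y_{ij}+\delta\underline{v}_j$ for all $j\neq i$. As $i$ is
arbitrary, $\mathbf{v}^\star\geq\boldsymbol{\mu}\geq\boldsymbol{\nu}$.

If $\sum_j\eta_j>1$, the open segment from $\boldsymbol{\mu}$ to
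$\boldsymbol{\eta}$ contains a point of $\mathscr{Y}_\mu$. At that point
$v_i<\eta_i$ for every $i$, so no user satisfies \eqref{eq:selfgen}, a
contradiction. Hence $\sum_j\theta_j\leq\sum_j\eta_j\leq1$, and
\eqref{eq:meaning} gives $\delta\geq\bar{\delta}(\mathbf{v}^\star)$.
\hfill$\blacksquare$

\begin{thebibliography}{10}

\bibitem{XPS}
Y.~Xiao, J.~Park, and M.~van~der Schaar, ``Repeated games with intervention:
Theory and applications in communications,'' arXiv:1111.2456, 2011.

\bibitem{APS}
D.~Abreu, D.~Pearce, and E.~Stacchetti, ``Toward a theory of discounted repeated
games with imperfect monitoring,'' \emph{Econometrica}, vol.~58,
pp.~1041--1063, 1990.

\bibitem{XS1}
Y.~Xiao and M.~van~der Schaar, ``Dynamic spectrum sharing among repeatedly
interacting selfish users with imperfect monitoring,'' arXiv:1201.3328, 2012.

\bibitem{XS2}
Y.~Xiao and M.~van~der Schaar, ``Energy-efficient nonstationary spectrum
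sharing,'' arXiv:1211.4174, 2012.

\bibitem{SXZ}
M.~van~der Schaar, Y.~Xiao, and W.~Zame, ``Designing efficient resource sharing
for impatient players using limited monitoring,'' arXiv:1309.0262, 2013.

\bibitem{DG}
A.~Dasgupta and S.~Ghosh, ``Repeated games without public randomization: A
constructive approach,'' working paper, Feb.~2019.

\bibitem{Sorin}
S.~Sorin, ``On repeated games with complete information,'' \emph{Math. Oper.
Res.}, vol.~11, pp.~147--160, 1986.

\bibitem{FM}
D.~Fudenberg and E.~Maskin, ``On the dispensability of public randomization in
discounted repeated games,'' \emph{J. Econ. Theory}, vol.~53, pp.~428--438,
1991.

\bibitem{BM}
F.~Brandl and A.~Mackenzie, ``Patience ensures fairness,'' arXiv:2311.06092,
version of Nov.~2026.

\bibitem{Friedman}
J.~W. Friedman, ``A non-cooperative equilibrium for supergames,'' \emph{Rev.
Econ. Stud.}, vol.~38, pp.~1--12, 1971.

\end{thebibliography}

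\end{document}
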